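# Veto Rules Are the Admissible Procedures for Online Changepoint Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghezzi, Rossi and Trapani (2024) monitor a regression with several weighted CUSUM statistics and stop when any one of them is too large. We show that, once arbitrary weights are allowed, this veto principle cannot be improved. With Gaussian errors, every monitoring procedure is dominated by a veto of weighted sums of the residuals: the procedure-wise Type I error is no larger, and the delay is stochastically no longer for every location, size and shape of the change at once. Conversely, every veto rule that does not postpone an inevitable alarm is admissible. This is a sequential counterpart of the Birnbaum–Stein theorem. Unlike that theorem, it depends on the underlying density, for which log-concavity is necessary and sufficient. Against a single break in the mean, we find all admissible two-sided rules with finitely many votes. They are indexed by the metrics on the set of monitoring times, and they include every weighted CUSUM rule but neither the Page-CUSUM nor the TWIN rule. Finally, under weak dependence, veto rules asymptotically dominate every procedure whose level rests on a strong approximation of the CUSUM process.

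## 1. Introduction

Consider the regression
$$y_t=\mathbf x_t'\beta_t+\epsilon_t ,\tag{1}$$
where $\mathbf x_t$ contains an intercept and $\beta_t=\beta_0$ during a training period $1\le t\le m$. Later observations arrive one at a time, and an alarm is wanted soon after $\beta_t$ leaves $\beta_0$. Following Chu, Stinchcombe and White (1996), the probability of ever raising a false alarm must not exceed a given level.

Let $\widehat\beta_m$ be the least squares estimator from the training sample, and let $\widehat\epsilon_t=y_t-\mathbf x_t'\widehat\beta_m$. The standard rule (Horváth et al., 2004) stops when
$$|Q(m,k)|>g(k),\qquad Q(m,k)=\sum_{t=m+1}^{m+k}\widehat\epsilon_t ,\tag{2}$$
for a boundary $g$. Ghezzi, Rossi and Trapani (2024), henceforth GRT, introduce heavily weighted (Rényi) boundaries, which react quickly to early breaks and slowly to late ones. They conclude from their theory and simulations that no weight is best everywhere. They therefore run several statistics together and give each a veto over continuation.

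Many other detectors have been proposed, including the Page-CUSUM (Fremdt, 2015), two-sample scans (Gösmann, Kley and Dette, 2021; Yu et al., 2023) and multiscale statistics (Kutta and Dörnemann, 2025; Bastian and Kutta, 2025). Some attain the optimal order of the delay, but an order of magnitude does not say whether a rule can be made faster everywhere at no cost. Exact optimality results, such as that of Moustakides (1986), concern one scalar criterion and a known post-change law.

*The question and the main contributions*

We ask which procedures, among all stopping rules, cannot be sped up for some change without being slowed down for another or raising more false alarms. We obtain three answers.

First, in the Gaussian model these are exactly the veto rules that never postpone an inevitable alarm, and every other procedure is dominated by one of them (Theorem 1). The result holds in finite samples, for closed and open horizons. It extends to exponential families with a log-concave density, and this condition cannot be dropped (Theorem 2).

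Second, when only a single break in the mean matters, we determine which finite sets of votes are admissible (Theorem 3). This settles the admissibility of several procedures in current use.

Third, completeness of veto rules survives asymptotically under the dependence conditions of GRT, with random regressors and an estimated long-run variance (Theorem 4). It is not restricted to local alternatives.

For a test carried out at a single time, Theorem 1 is the classical characterisation of admissible tests by convex acceptance regions (Birnbaum, 1955; Stein, 1956; Matthes and Truax, 1967; Eaton, 1970; see also Marden, 1982). From that work we borrow Stein's argument for admissibility and the use of limits of convex sets. The classical completeness argument does not carry over, because the decision to stop depends on the value of future observations.

The sequential complete class theorems known to us are phrased in terms of Bayes tests, or give monotonicity in a scalar statistic (Brown, Cohen and Strawderman, 1979, 1980; Berk, Brown and Cohen, 1981). Even monotonicity can fail for two-sided tests of a normal mean (Brown and Greenshtein, 1992). Ramdas et al. (2020) and Ramdas (2026) represent valid sequential procedures by martingales and e-detectors. Their comparisons are pathwise, and do not restrict the shape of the rejection region. The new ingredient here is that, under a procedure-wise error constraint, the value of continuing is a log-concave function of the data.

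Section 2 sets up the problem. Section 3 contains the exact results and Section 4 the asymptotic ones. Section 5 concludes. Lemmas and proofs are in Appendices A and B.

NOTATION. We write $z_{1:n}$ for the stacked vector $(z_1',\dots,z_n')'$, and we apply functions of $z_{1:n}$ to longer vectors by ignoring the extra coordinates. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|$. The standard Gaussian measure is $\gamma$, and $W$ is a standard Wiener process. Log-concave functions may vanish. Sums of sets are Minkowski sums, and $\inf\emptyset=\infty$.

## 2. Model and assumptions

The exact results use the following model, observed over a horizon $T\le\infty$.

**Assumption 1.** The vectors $Z_1,Z_2,\dots\in\mathbb R^q$ are independent, and $Z_k$ has density $\exp\{\theta_k'z-\Lambda(\theta_k)\}\varphi(z)$. Here $\varphi$ is a positive continuous density whose cumulant generating function $\Lambda$ is finite on $\mathbb R^q$.

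**Assumption 2.** The density $\varphi$ is log-concave.

The law of the data under the path $\theta=(\theta_k)$ is $P_\theta$, and the null hypothesis is $\theta=0$.

The leading case is (1) with deterministic regressors and independent $N(0,\sigma^2)$ errors, $\sigma$ known. The standardised recursive residuals (Brown, Durbin and Evans, 1975) of the monitoring period satisfy both assumptions with $q=1$ and $\varphi$ standard normal. For each $n$, the vector $Z_{1:n}$ is an invertible linear transform of $(\widehat\epsilon_{m+1},\dots,\widehat\epsilon_{m+n})$. Its mean is linear in the path $\beta_t-\beta_0$, and every $\theta$ arises from some path of the intercept. Nothing is lost by using only residuals if procedures are judged at their least favourable $\beta_0$ (Lemma A.1).

A *rule* is a possibly randomised stopping time $\tau\ge1$, with $\tau=\infty$ if no alarm is raised within the horizon. It is described by its survival functions
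$$s_n(Z_{1:n})=P(\tau>n\mid Z),\qquad 1=s_0\ge s_1\ge s_2\ge\dots\ge0 .$$
Rules whose survival functions agree almost everywhere are identified. The *size* of $\tau$ is $\alpha(\tau)=P_0(\tau<\infty)$, and we consider rules of size less than one. A rule is *two-sided* if every $s_n$ is even.

Throughout, the family $\Theta$ of alternatives is a cone that contains a path with $\theta_1\neq0$. We write $\Theta_n$ for the closure of $\{\theta_{1:n}:\theta\in\Theta\}$.

**Definition 1.** A rule $\tau'$ is *as fast as* $\tau$ on $\Theta$ if
$$P_\theta(\tau'>n)\le P_\theta(\tau>n)\quad\text{for all }\theta\in\Theta\text{ and all finite }n\le T.\tag{3}$$
It *dominates* $\tau$ if also $\alpha(\tau')\le\alpha(\tau)$. The rule $\tau$ is *admissible* if no rule dominates it with one of these inequalities strict.

Condition (3) says that the delay $(\tau'-k^*)^+$ is stochastically no larger than $(\tau-k^*)^+$ for every alternative, where $k^*$ is the first time with $\theta_k\ne0$. The inequalities for $n<k^*$ add nothing, since they follow by letting an immediate change shrink to zero. A dominating rule is thus at least as good in power, mean delay and every quantile of the delay, under any prior on $\Theta$.

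**Definition 2.** A *veto rule* has the form
$$\tau=\inf\{n\le T:\ a_{ni}'Z_{1:n}>c_{ni}\text{ for some }i\in I_n\},$$
with nonrandom weights $a_{ni}$ and thresholds $c_{ni}$, and countable, possibly empty, sets $I_n$ of *votes*. It is a *$\Theta$-veto rule* if all $a_{ni}\in\Theta_n$. It is *prompt* if $P_0(\tau=\infty\mid Z_{1:n})>0$ almost surely on $\{\tau>n\}$, for every $n$.

In the regression, each vote compares a weighted sum of residuals with a threshold. Promptness only excludes waiting for an alarm that has become certain. For finite $T$, rule (2) with any boundary $g(k)\in(0,\infty]$ is a prompt veto rule. This covers the Rényi and composite rules of GRT.

## 3. Admissible detection of changepoints

### 3.1. Veto rules form a minimal complete class

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $T\le\infty$, and let the cone $\Theta$ be convex. Then:*

*(i) every rule is dominated on $\Theta$ by a prompt $\Theta$-veto rule;*

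*(ii) a rule is admissible on $\Theta$ if and only if it is a prompt $\Theta$-veto rule.*

When $\Theta$ consists of all paths, part (i) gives a single veto rule that is as fast as the given procedure for early and late, small and large, abrupt and gradual changes. Part (ii) shows that a rule whose continuation regions are not convex, up to null sets, can be strictly improved. Examples are a majority vote among three linearly independent statistics and a rule that waits for two consecutive exceedances.

Smaller cones restrict the weights. In the Gaussian location model, the breaks that occur immediately after the training period form a line, and the corresponding votes are multiples of $Q(m,n)$. For finite $T$, the two-sided rules admissible against such breaks are therefore exactly the rules (2).

The proof rests on the recursion
$$V_T=1,\qquad G_n=(V_n-f_n)^+,\qquad V_{n-1}(z)=\int G_n(z,y)\varphi(y)\,dy ,\tag{4}$$
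where $f_n$ is a mixture of likelihood ratios that prices the failure to stop by time $n$. The optimal rule continues while $f_n<V_n$. Since $f_n$ is log-convex, both steps in (4) preserve log-concavity, and so the continuation regions are convex.

The next result identifies the cost of combining rules. It does not need $\Theta$ to be convex.

**Proposition 1.** *Let Assumption 1 hold and let $\tau$ be a $\Theta$-veto rule. A rule $\tau'$ is as fast as $\tau$ on $\Theta$ if and only if $\tau'\le\tau$ almost surely. If $\tau$ is prompt, the only rule that dominates it is $\tau$ itself.*

Hence the smallest size of a procedure that is as fast as each of the $\Theta$-veto rules $\tau_1,\dots,\tau_J$ is $\alpha(\min_j\tau_j)$. For finite $T\ge2$, no procedure of size $\alpha$ is as fast as two different rules (2) of size $\alpha$. The conclusion of GRT that there is no best weight thus holds among all procedures.

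Theorem 1 depends both on the density and on the error criterion.

**Theorem 2.** *Let Assumption 1 hold with $q=1$, let $T\ge3$, and let $\Theta$ consist of all paths.*

*(i) Every rule is dominated by a veto rule if and only if $\varphi$ is log-concave.*

*(ii) There is a rule $\tau$ such that no veto rule is as fast as $\tau$ and has the same null distribution as $\tau$.*

Part (i) has no counterpart for fixed samples, where convex acceptance regions are complete whatever $\varphi$ is. Part (ii) shows that the dominating rule may have to move false alarms to earlier times. This has a limited effect on conditional delays. If $\tau^*$ dominates a rule $\tau$ of size $\alpha$, then $P_\theta(\tau^*\ge k^*)\ge1-\alpha$, so for $n\ge k^*$
$$P_\theta(\tau^*>n\mid\tau^*\ge k^*)\le(1-\alpha)^{-1}P_\theta(\tau>n\mid\tau\ge k^*).$$

### 3.2. The case of a single break

Single breaks with an unknown date form a cone that is not convex. Veto rules still dominate all others, but fewer of them are admissible.

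Consider the Gaussian location model, $\mathbf x_t=1$, and let $\bar y_t$ be the mean of $y_1,\dots,y_t$. With $\omega_k=\{(m+k)(m+k-1)\}^{-1/2}$,
$$\bar y_{m+n}-\bar y_{m+j}=\sigma\,\ell_{jn}(Z),\qquad \ell_{jn}(z)=\sum_{k=j+1}^n\omega_kz_k .$$
A shift of size $\Delta$ after time $m+j$ gives $\theta_k=\Delta(m+j)\omega_k1\{k>j\}/\sigma$. The single-break family is therefore
$$\Theta^{\rm sb}=\big\{(b\,\omega_k1\{k>j\})_{k\le T}:\ b\in\mathbb R,\ 0\le j<T\big\}.$$

**Theorem 3.** *In the Gaussian location model with $T<\infty$, a two-sided veto rule with finitely many votes is admissible on $\Theta^{\rm sb}$ if and only if it equals*
$$\tau_c=\inf\{n\le T:\ |\bar y_{m+n}-\bar y_{m+j}|>c(j,n)\text{ for some }0\le j<n\}$$
*for a metric $c$ on $\{0,\dots,T\}$, with infinite distances allowed.*

Since $Q(m,n)=(m+n)(\bar y_{m+n}-\bar y_m)$, the rules (2) correspond to the star metrics $c(j,n)=c(0,j)+c(0,n)$, $j\neq n$. All of them are admissible. Two-sample scans over split points in the monitoring period also have the form $\tau_c$. They are admissible once their thresholds are replaced by the shortest-path metric they generate, which does not change the size.

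Other familiar rules, used with known $\sigma$ and $2\le T<\infty$, are inadmissible. In each case the polyhedron of paths without an alarm has a facet on which no $\ell_{jn}$ is constant.

* The CUSUM of recursive residuals has the facet given by $Z_1+\dots+Z_T$.
* The Page-CUSUM continues while $\max_{0\le j<n}|Q(m,n)-Q(m,j)|\le g(n)$. It has the facet given by $\widehat\epsilon_{m+T}$. Indeed, for small $\delta>0$ only this vote is tight when $Q(m,T-1)=-\delta$, $Q(m,T)=g(T)-\delta$ and all earlier values are zero.
* The TWIN rule of Bastian and Kutta (2025), with its critical weight, also has a facet given by $\widehat\epsilon_{m+T}$. When all earlier residuals vanish, each contrast at time $T$ equals $|\widehat\epsilon_{m+T}|$, and the window of length one has the strictly smallest threshold.

## 4. Veto-based detection under weak dependence

We now let $m\to\infty$, with arbitrary horizons $T_m$. Put $u_k=mk/(m+k)$ and $w_k=1+u_k$.

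**Definition 3.** Random paths $Y_m(k)\in\mathbb R^q$, $1\le k\le T_m$, are *regular* with nonrandom *drifts* $F_m$ if there are $\kappa>0$ and Wiener processes $W_m$, possibly on an enlarged space, such that the events
$$|Y_m(k)-F_m(k)-W_m(u_k)|\le w_k^{-\kappa}\big(Lw_k^{1/2}+\tfrac12|F_m(k)|\big)\quad\text{for all }k\le T_m\tag{5}$$
have probability tending to one as $m\to\infty$ and then $L\to\infty$. Nonrandomised stopping rules $\tau_m$ acting on such paths have *robust level* $\alpha$ if $\limsup_mP(\tau_m(Y_m)<\infty)\le\alpha$ for all regular $Y_m$ with zero drift.

The idea of requiring validity for all data that satisfy the approximation behind the critical values is due to Müller (2011), who used weak convergence and fixed-sample tests. A weighted approximation is needed here to accommodate heavy weights. Our detector is
$$Y_m(k)=\frac{m}{m+k}\,\frac{Q(m,k)}{\widehat\sigma_m}.\tag{6}$$

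**Assumption 3.** In (1), the dimension is fixed, $T_m<\infty$, and Assumptions 1–3 of GRT hold. That is, the errors and regressors are $L_4$-decomposable Bernoulli shifts with decay exponent above two, $E\mathbf x_t\epsilon_t=0$, $E\mathbf x_t\mathbf x_t'$ is nonsingular, and the training sample has no break. The long-run variance $\sigma^2$ of the errors is positive, and $\widehat\sigma_m-\sigma=O_P(m^{-\nu})$ for some $\nu>0$.

Lemma 1 of GRT provides such an estimator. Write $\mathbf c_1=E\mathbf x_t$.

**Proposition 2.** *Under Assumption 3, the paths (6) are regular with drifts*
$$F_m(k)=\frac{m}{\sigma(m+k)}\sum_{t=m+1}^{m+k}\mathbf c_1'(\beta_t-\beta_0)$$
*in each of the following cases: (i) there is no change; (ii) the intercept follows an arbitrary nonrandom path, which may depend on $m$; (iii) there is one break at an arbitrary date, of size $\Delta_m$ with $\|\Delta_m\|=O(1)$ and $\|\Delta_m\|=O(|\mathbf c_1'\Delta_m|)$.*

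In terms of (6), the boundaries of GRT are multiples of $m^{1/2-\eta}u_k^\eta$ for $\eta<1/2$. For $\eta>1/2$ they are multiples of $u_{a_m}^{1/2-\eta}u_k^\eta$, used for $k\ge a_m\to\infty$. In both cases $w_k^{1/2-\kappa}$ is uniformly negligible relative to the boundary. These rules and their finite vetoes therefore have robust level equal to their limiting Gaussian size.

**Theorem 4.** *Let $\tau_m$ have robust level $\alpha<1$. There are veto rules $\tau_m^*$ of robust level $\alpha$, with finitely many votes at each time $n$, each linear in $Y_m(1),\dots,Y_m(n)$, such that for every regular sequence $Y_m$, whatever its drifts,*
$$\limsup_{m\to\infty}\ \sup_{n\le T_m}\big\{P(\tau_m^*(Y_m)>n)-P(\tau_m(Y_m)>n)\big\}\le0 .$$

The rules $\tau_m^*$ depend neither on the law of the errors nor on the alternative. The comparison is made at the same time $n$ on both sides, and the drifts are arbitrary. One rule therefore handles early breaks, late breaks and all intermediate scales together.

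## 5. Conclusions and discussion

GRT proposed the veto as an inexpensive way of combining weights. Under a procedure-wise error constraint, it turns out to be the general form of an admissible monitoring procedure. Designing such a procedure amounts to choosing weights and thresholds. For a two-sided rule with finitely many votes and a single break in the mean, it amounts to choosing a metric.

The results have limits. The dominating rules are obtained by compactness, and we bound neither their number of votes nor the size of the improvement. An admissible rule may still be slow for alternatives that its weights neglect. Theorem 4 does not cover competitors whose validity needs tail conditions beyond (5), such as scans over logarithmically short windows, although in the Gaussian model these fall under Theorem 1. It would be useful to know how many votes suffice to match a given procedure within a prescribed error.

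## References

Bastian, P. and T. Kutta (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.

Berk, R. H., L. D. Brown and A. Cohen (1981). Properties of Bayes sequential tests. *Ann. Statist.* 9, 678–682.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26, 21–36.

Brown, L. D., A. Cohen and W. E. Strawderman (1979). Monotonicity of Bayes sequential tests. *Ann. Statist.* 7, 1222–1230.

Brown, L. D., A. Cohen and W. E. Strawderman (1980). Complete classes for sequential tests of hypotheses. *Ann. Statist.* 8, 377–398.

Brown, L. D. and E. Greenshtein (1992). Two-sided sequential tests. *Ann. Statist.* 20, 555–561.

Brown, R. L., J. Durbin and J. M. Evans (1975). Techniques for testing the constancy of regression relationships over time. *J. R. Stat. Soc. B* 37, 149–192.

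Chu, C.-S. J., M. Stinchcombe and H. White (1996). Monitoring structural change. *Econometrica* 64, 1045–1065.

Dubuc, S. (1977). Critères de convexité et inégalités intégrales. *Ann. Inst. Fourier* 27, 135–165.

Eaton, M. L. (1970). A complete class theorem for multidimensional one-sided alternatives. *Ann. Math. Statist.* 41, 1884–1888.

Fremdt, S. (2015). Page's sequential procedure for change-point detection in time series regression. *Statistics* 49, 128–155.

Ghezzi, F., E. Rossi and L. Trapani (2024). Fast online changepoint detection. arXiv:2402.04433.

Gösmann, J., T. Kley and H. Dette (2021). A new approach for open-end sequential change point monitoring. *J. Time Series Anal.* 42, 63–84.

Horváth, L., M. Hušková, P. Kokoszka and J. Steinebach (2004). Monitoring changes in linear models. *J. Statist. Plann. Inference* 126, 225–251.

Kutta, T. and N. Dörnemann (2025). Monitoring time series with short detection delay. *Electron. J. Stat.* 19.

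Marden, J. I. (1982). Minimal complete classes of tests of hypotheses with multivariate one-sided alternatives. *Ann. Statist.* 10, 962–970.

Matthes, T. K. and D. R. Truax (1967). Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.* 38, 681–697.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Ann. Statist.* 14, 1379–1387.

Müller, U. K. (2011). Efficient tests under a weak convergence assumption. *Econometrica* 79, 395–435.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Ramdas, A. (2026). Universality of e-detectors for ARL control. arXiv:2608.12660.

Ramdas, A., J. Ruf, M. Larsson and W. M. Koolen (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.* 27, 616–623.

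Yu, Y., O. H. Madrid Padilla, D. Wang and A. Rinaldo (2023). A note on online change point detection. *Sequential Anal.* 42, 438–471.

## A. Preliminary lemmas

We use two published results.

* Marginals of a log-concave function are log-concave (Prékopa, 1973).
* Let $p_0,p_+,p_-\ge0$ be integrable on $\mathbb R^b$, with $p_0((y+\tilde y)/2)^2\ge p_+(y)p_-(\tilde y)$ for all $y,\tilde y$ and $(\int p_0)^2=\int p_+\int p_->0$. Then $p_+$ is almost everywhere a multiple of a translate of $p_-$ (Dubuc, 1977).

Let $L_{\theta,n}$ be the likelihood ratio of $Z_{1:n}$. It lies in $L^2(P_0)$ and is $L^1(P_0)$-continuous in $\theta$. The set $\mathcal S$ of sequences of survival functions is convex, and it is compact in the product of the weak $L^2(P_0)$ topologies.

**Lemma A.1.** *In the Gaussian regression of Section 2, let $\tau$ be any rule based on the observations. There is a rule $\tilde\tau$ based on $Z$ such that, for every path $\beta_t-\beta_0$ and every $n$, $P(\tilde\tau>n)$ lies between the infimum and the supremum over $\beta_0$ of $P(\tau>n)$.*

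*Proof.* This is the Hunt–Stein argument. Draw $b\sim N(0,\rho^2I)$ and apply $\tau$ to $y_t-\mathbf x_t'\widehat\beta_m+\mathbf x_t'b$. The training residuals have a known law and are independent of $Z$, so this is a randomised rule based on $Z$. The modified data follow (1) with $\beta_0$ replaced by $b-e$, where $e=\widehat\beta_m-\beta_0$. Given the errors, the laws of $b-e$ and $b$ are within $\|e\|/\rho$ in total variation. The new survival probabilities are therefore within $E\|e\|/\rho$ of averages over $\beta_0$ of the old ones. Take a limit point in $\mathcal S$ as $\rho\to\infty$. ∎

**Lemma A.2.** *Let $C^{(i)}\subset\mathbb R^{qn}$ be convex sets with $P_0$-probabilities bounded away from zero. Along a subsequence, their indicators converge almost everywhere to that of the convex set $C=\liminf_iC^{(i)}$.*

*Proof.* The sets meet a fixed large ball in volumes bounded away from zero. By convexity, a subsequence contains a common small ball $B$. Pass to a further subsequence whose indicators converge on a countable dense set. If $x\in C^{(i)}$ infinitely often, all points of the dense set in the convex hull of $x$ and $B$ belong to $C$. Hence $x\in\overline C$. Convergence can thus fail only on $\partial C$, a null set. ∎

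Let $T<\infty$. For measurable costs $f_n:\mathbb R^{qn}\to[0,\infty]$, define $V_n$ and $G_n$ by (4). Put $C_n=\{G_n>0\}$ and $h_n=G_n/V_n$, with $0/0=0$. Iterating (4) gives
$$V_n(z)=E_0\prod_{k=n+1}^Th_k(z,Z_{n+1:k}).\tag{A.1}$$
For any rule with all $E_0s_nf_n$ finite,
$$E_0s_T-\sum_{n=1}^TE_0s_nf_n=V_0-\sum_{n=1}^TE_0\big[(s_{n-1}-s_n)G_n+s_n(f_n-V_n)^+\big].\tag{A.2}$$
To verify this, write
$$s_n(V_n-f_n)=s_{n-1}G_n-(s_{n-1}-s_n)G_n-s_n(f_n-V_n)^+,$$
use $E_0s_{n-1}G_n=E_0s_{n-1}V_{n-1}$, and sum over $n$.

Let $\Theta_n^\circ=\{v:a'v\le0\text{ for all }a\in\Theta_n\}$.

**Lemma A.3.** *Let Assumptions 1 and 2 hold. Let $f_n=\sum_{\theta\in A}\pi_{\theta,n}L_{\theta,n}$ with all $\pi_{\theta,n}>0$, where the finite set $A\subset\Theta$ contains two paths with different $\theta_1$. Then:*

*(i) $V_n$ and $G_n$ are log-concave, $f_n/V_n$ is convex on $\{V_n>0\}$, $C_n$ is convex, and $h_n$ is concave on $C_n$;*

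*(ii) $C_n+\Theta_n^\circ\subset C_n$;*

*(iii) the rule $\inf\{n:Z_{1:n}\notin C_n\}$ is the unique maximiser of the left side of (A.2).*

*Proof.* (i) Suppose $V_n$ is log-concave, as it is for $n=T$. A positive combination of exponentials of linear functions is log-convex. Thus $f_n/V_n$ is log-convex, hence convex, on the convex set $\{V_n>0\}$. It follows that $C_n=\{f_n/V_n<1\}$ is convex and that $h_n=1-f_n/V_n$ is concave on it. So $h_n$ is log-concave, and so is $G_n=V_nh_n$. Prékopa's theorem, applied to $G_n(z,y)\varphi(y)$, shows that $V_{n-1}$ is log-concave.

(ii) If $v\in\Theta_n^\circ$, then $f_n(z+v)\le f_n(z)$ and, for $n<T$, $(v,0)\in\Theta_{n+1}^\circ$. Backward induction gives $V_n(z+v)\ge V_n(z)$ and $G_n(z+v)\ge G_n(z)$.

(iii) Consider lines parallel to the difference of the two paths in the statement, truncated at $n$. Along each, $\log f_n-\log V_n$ is strictly convex where $V_n>0$, and so has at most two zeros. Where $V_n=0$ we have $f_n>V_n$. Hence $\{f_n=V_n\}$ is null. The sum on the right of (A.2) therefore vanishes exactly when $s_n=s_{n-1}1_{C_n}$ for all $n$. ∎

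**Lemma A.4.** *Let Assumptions 1 and 2 hold and let $T<\infty$. For every rule $\tau$ there are rules $\tau^{(i)}$ of the type in Lemma A.3 such that, for all $\theta\in\Theta$ and $n\le T$,*
$$\limsup_iP_\theta(\tau^{(i)}>n)\le P_\theta(\tau>n),\qquad\limsup_i\alpha(\tau^{(i)})\le\alpha(\tau).$$
*If $\tau$ is two-sided, $\varphi$ is even and $\Theta=-\Theta$, we can take $A=-A$ and $\pi_{\theta,n}=\pi_{-\theta,n}$.*

*Proof.* Let $s$ describe $\tau$. Let $A_i$ be finite sets as in Lemma A.3 that increase to a dense subset of $\Theta$. Choose $\rho_i>0$ with $\log(1+T\#A_i)/\rho_i\to0$. The function
$$\Psi_i(r)=\exp\{\rho_iE_0(s_T-r_T)\}+\sum_{n\le T}\sum_{\theta\in A_i}\exp\{\rho_iE_\theta(r_n-s_n)\}$$
is convex and continuous on $\mathcal S$, so it has a minimiser $r^{(i)}$. As $\Psi_i(r^{(i)})\le\Psi_i(s)=1+T\#A_i$, every expectation in $\Psi_i(r^{(i)})$ is at most $\log(1+T\#A_i)/\rho_i$. This gives the inequalities on a dense set, and $L^1$-continuity of $L_{\theta,n}$ extends them to $\Theta$.

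Differentiating $\Psi_i$ along segments from $r^{(i)}$ shows that $r^{(i)}$ maximises $E_0r_T-\sum_{n,\theta}\pi_{\theta,n}E_\theta r_n$ over $\mathcal S$. Here $\pi_{\theta,n}>0$ is the ratio of the corresponding term of $\Psi_i(r^{(i)})$ to its first term. By Lemma A.3(iii), $r^{(i)}$ has the required form.

In the symmetric case take $A_i=-A_i$. The average of a minimiser and its reflection is again a minimiser, and its multipliers are symmetric. ∎

**Lemma A.5.** *Let $H:\mathbb R^a\times\mathbb R^b\to[0,1]$ be log-concave and let $V(x)=\int H(x,y)\gamma(dy)$. If $V(x)^2=V(x+v)V(x-v)>0$, then almost everywhere*
$$H(x\pm v,\cdot)=\frac{V(x\pm v)}{V(x)}\,H(x,\cdot).$$

*Proof.* Let $p_0$ and $p_\pm$ be $H(x,\cdot)$ and $H(x\pm v,\cdot)$ multiplied by the Gaussian density. For all $y$ and $w$,
$$p_0(y)\ge e^{\|w\|^2/2}\{p_+(y+w)p_-(y-w)\}^{1/2}.$$
By Dubuc's theorem, $p_+(\cdot+w)$ and $p_-(\cdot-w)$ are proportional for some $w$. Integrating the display for this $w$ gives $V(x)\ge e^{\|w\|^2/2}V(x)$. Hence $w=0$, and the display is an equality almost everywhere. ∎

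## B. Proofs

**Proof of Proposition 1.** Sufficiency is clear. For necessity we use Stein's argument. Suppose that $s_n$ vanishes on $\{a'z>c\}$, with $a\in\Theta_n$. By continuity, (3) holds at $\theta_{1:n}=\rho a$ for all $\rho>0$. Hence
$$E_0\,s_n'\,e^{\rho(a'Z_{1:n}-c)}\le E_0\,s_n\,e^{\rho(a'Z_{1:n}-c)}\le1,\tag{B.1}$$
where $s_n'$ is the survival function of $\tau'$. Letting $\rho\to\infty$ shows that $s_n'$ also vanishes almost everywhere on $\{a'z>c\}$. There are countably many votes, so $\tau'\le\tau$ almost surely.

If also $\alpha(\tau')\le\alpha(\tau)$, the events $\{\tau'=\infty\}$ and $\{\tau=\infty\}$ agree $P_0$-almost surely. Thus $E_0[(1-s_n')P_0(\tau=\infty\mid Z_{1:n})]=0$. For prompt $\tau$, this forces $s_n'=1$ on $\{\tau>n\}$. ∎

**Proof of Theorem 1.** (i) Let $T<\infty$. Apply Lemma A.2 to the sets $C_n^{(i)}$ supplied by Lemma A.4. The limits $C_n$ are convex and satisfy $C_n+\Theta_n^\circ\subset C_n$. By bounded convergence, the rule $\inf\{n:Z_{1:n}\notin C_n\}$ dominates $\tau$.

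If $T=\infty$, apply this to each finite truncation of $\tau$. Then use Lemma A.2 and a diagonal argument. The limit rule satisfies (3) and has null survival probability at least $1-\alpha(\tau)$ at every $n$, so it dominates $\tau$.

To make the rule prompt, put
$$p_n(z)=P_0\big((z,Z_{n+1:k})\in C_k\text{ for all finite }k\text{ with }n\le k\le T\big).$$
This function is log-concave by Prékopa's theorem and, if $T=\infty$, a monotone limit. It does not decrease under translations by $\Theta_n^\circ$. Replace $C_n$ by its convex subset $\{p_n>0\}$. The new rule stops no later. Its no-alarm event differs from the old one by a $P_0$-null set, so it has the same size and is prompt.

Finally, replace each of these sets by its closure, which changes it by a null set. A closed convex set is a countable intersection of half-spaces $\{a'z\le c\}$. Invariance under $\Theta_n^\circ$ forces $a\in\Theta_n^{\circ\circ}=\Theta_n$. We have obtained a prompt $\Theta$-veto rule.

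(ii) Prompt $\Theta$-veto rules are admissible by Proposition 1. Conversely, let $\tau$ be admissible and let $\tau^*$ be the rule from (i). All inequalities between them are equalities, so $\tau$ dominates $\tau^*$. Proposition 1 gives $\tau=\tau^*$. ∎

**Proof of Theorem 2.** Both rules below have $s_1=1$ and raise no alarm after time 3.

(i) Sufficiency is Theorem 1. For necessity, fix $\delta>0$ and put
$$h(z)=P_0(|z+Z_3|\le\delta),\qquad A=\{(z_1,z_2):e^{z_1}\le h(z_2)\}.$$
Let $s_2=1_A$ and $s_3=1_A1\{|z_2+z_3|\le\delta\}$, and let $r$ describe a dominating rule. By (B.1), $r_3\le r_2\,1\{|z_2+z_3|\le\delta\}$. The size constraint then gives
$$E_0r_2h(Z_2)\ge E_0r_3\ge E_0s_3=E_01_Ah(Z_2).$$
Condition (3) gives $E_0r_2e^{Z_1}\le E_01_Ae^{Z_1}$. Hence $E_0(r_2-1_A)(h(Z_2)-e^{Z_1})\ge0$. The integrand is nonpositive, so $r_2=1_A$ almost everywhere.

If $r$ is a veto rule, the hypograph $A$ of the continuous function $\log h$ must be convex. So $h$ is log-concave. Since $h(z)/(2\delta)\to\varphi(-z)$ as $\delta\to0$, so is $\varphi$.

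(ii) Fix $c$, and let $s_2=1\{\min(z_1,z_2)\le c\}$ and $s_3=1\{z_2\le c\}$. Let $r$ be as fast as $s$, with the same null distribution. By (B.1), $r_3\le s_3$, and equal null expectations give $r_3=s_3$. Thus $r_2=1$ on $\{z_2\le c\}$, and consequently $(r_2-s_2)(e^{z_1}-e^c)\ge0$. The null expectation of this product is nonpositive by (3). Hence $r_2=s_2$, which is not almost everywhere the indicator of a convex set. ∎

**Proof of Theorem 3.** Let $c$ be a metric, and suppose that $|\bar y_{m+i}-\bar y_{m+j}|<c(i,j)$ for all $i<j\le n$. The open intervals with centres $\bar y_{m+j}$ and radii $c(j,n+1)$ meet pairwise, so they have a common point. The path can therefore be continued to time $T$ with all inequalities strict. Thus $\tau_c$ is prompt, and it is admissible by Proposition 1.

For the converse we prove the following by induction on $T$, for arbitrary positive weights $\omega_k$.

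*Claim. Let $\tau$ be two-sided and admissible on $\Theta^{\rm sb}$. Then (a) every rule that dominates $\tau$ equals $\tau$; and (b) if $s_T$ is the indicator of a polyhedron $K$, some $\ell_{jn}$ is constant on each facet of $K$.*

The Claim implies the theorem. By (b) and symmetry, $K=\{z:\sigma|\ell_{jn}(z)|\le c(j,n)\text{ for all }j<n\}$ with $c(j,n)\in(0,\infty]$. Replacing $c$ by its shortest-path metric leaves $K$ unchanged. The rule $\tau_c$ is then prompt and has the same no-alarm set as $\tau$. Hence $\tau_c\le\tau$, and $\tau_c=\tau$ by (a).

*Step 1: a limiting recursion.* Take the symmetric rules of Lemma A.4. Their costs are sums of constants and positive multiples of functions $\cosh(b\,\ell_{jn})$. Therefore
$$f_n^{(i)}=a_n^{(i)}+\sum_{j<n}\psi_{jn}^{(i)}(\ell_{jn}^2),\tag{B.2}$$
where each $\psi^{(i)}_{jn}$ is convex and nondecreasing, and vanishes at zero.

The sets $C_n^{(i)}$ are symmetric and convex, with Gaussian measures bounded away from zero for large $i$. They cannot lie in arbitrarily thin slabs, so they all contain a ball of fixed radius $\rho$ about the origin. In particular $a_T^{(i)}<1$.

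Replace $f_T^{(i)}$ by $(f_T^{(i)}-a_T^{(i)})/(1-a_T^{(i)})$, and divide the other costs by $1-a_T^{(i)}$. This multiplies every $G_n^{(i)}$ by the same constant. It preserves the sets $C_n^{(i)}$, the form (B.2) and the conclusions of Lemma A.3(i). Now $a_T^{(i)}=0$ and $a_n^{(i)}<V_n^{(i)}(0)\le1$.

By Helly's selection theorem, along a subsequence all $a_n^{(i)}$ converge and all $\psi_{jn}^{(i)}$ converge pointwise in $[0,\infty]$. The limit costs $f_n$ have the form (B.2), and for $n<T$ they are log-convex on every segment where they are positive and finite. By bounded convergence, $V_n^{(i)}$ and $G_n^{(i)}$ converge pointwise to the functions $V_n$ and $G_n$ defined from $f_n$ by (4). These are even and inherit the conclusions of Lemma A.3(i).

Let $t$ be the largest index with $G_t(0)=0$, and put $t=0$ if there is none. Since $G_T(0)=1$, we have $t<T$. We shall use the following fact.

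> (B.3) Let $z\in\mathbb R^T$, and suppose that for infinitely many $i$ we have $z_{1:n}\in C_n^{(i)}$ for all $n>t$. Then $V_t(\lambda z)>0$ and $G_n(\lambda z)>0$ for all $n>t$ and $0\le\lambda<1$.

Indeed, for those $i$, for $n>t$ and for $\|b\|\le\rho/2$, concavity gives
$$h_n^{(i)}(\lambda z+(1-\lambda)b)\ge(1-\lambda)h_n^{(i)}(0)/2\ge(1-\lambda)G_n^{(i)}(0)/2 .$$
The right side has a positive limit. Inserting this bound in (A.1) proves (B.3).

*Step 2: the case $t\ge1$.* Write points of $\mathbb R^T$ as $(x,y)$, with $x\in\mathbb R^t$. By Lemma A.2, we may assume that the sets $C_n^{(i)}$, $n\le t$, converge. Their lower limits define a two-sided rule $\tau_1$ on the first $t$ observations, with convex no-alarm set $K_1$.

Let $H=\prod_{n>t}h_n$. Let $\tau_2$ be the two-sided rule on the last $T-t$ observations that continues while $G_n(0,y)>0$. Its no-alarm set is $K_2=\{y:H(0,y)>0\}$.

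If $x\in K_1$, then $V_t(x)\ge a_t\ge V_t(0)$, and $V_t(0)>0$ by (B.3). An even log-concave function is largest at zero, so $V_t$ is constant on $[-x,x]$. By (A.1) and Lemma A.5,
$$H(\lambda x,\cdot)=H(0,\cdot)\quad\text{almost everywhere, for each }0\le\lambda\le1.\tag{B.4}$$

Let $\tau^*$ run $\tau_1$ and then $\tau_2$. Integrate (B.4), with $\lambda=1$, over the coordinates after time $n$. This shows that, for $x\in K_1$ and almost every $y$, the numbers $G_k(x,y)$, $t<k\le n$, are all positive exactly when the numbers $G_k(0,y)$ are. Hence $s_n^*\le\liminf_is_n^{(i)}$ almost everywhere. By Fatou's lemma, $\tau^*$ is as fast as $\tau$.

Next suppose that $x\in K_1$ and $s_T^{(i)}(x,y)=1$ infinitely often. By (B.3), $H(\lambda x,\lambda y)>0$ for $\lambda<1$. By (B.4) and convexity, $\lambda y\in\overline K_2$, and so $y\in\overline K_2$. Thus $\limsup_is_T^{(i)}\le s_T^*$ almost everywhere, which gives $\alpha(\tau^*)\le\alpha(\tau)$.

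So $\tau^*$ dominates $\tau$. It therefore has the same survival probabilities on $\Theta^{\rm sb}$, and is admissible. After time $t$, these probabilities are products of positive factors for $\tau_1$ and $\tau_2$. The restrictions of $\Theta^{\rm sb}$ to the two periods are their single-break families. Hence $\tau_1$ and $\tau_2$ are admissible, and the induction hypothesis applies to both.

Let $r$ describe any rule that dominates $\tau$, possibly $\tau$ itself. It has the same survival probabilities as $\tau^*$. By (a) for $\tau_1$, it agrees with $\tau_1$ up to time $t$. The functions $E_0r_n(Z_{1:t},y)/\gamma(K_1)$, $n>t$, define a rule for the second period. Considering breaks with $j\ge t$ shows that this rule has the same survival probabilities as $\tau_2$, so it equals $\tau_2$. Since $\tau_2$ is nonrandomised and $r_n\le1_{K_1}$, we obtain $r=s^*$. This proves (a). Part (b) follows from $K=\overline K_1\times\overline K_2$.

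*Step 3: part (a) when $t=0$.* Let $\tau^*$ continue while $G_n>0$, and let $K^*$ be its convex no-alarm set. We have $s_n^*\le\liminf_is_n^{(i)}$, and (B.3) gives $\limsup_is_T^{(i)}\le1_{\overline{K^*}}$. So $\tau^*$ dominates $\tau$.

Any rule $r$ that dominates $\tau$ has the same survival probabilities on $\Theta^{\rm sb}$ as $\tau^*$. By uniqueness of Laplace transforms, the images under $\ell_{jn}$ of the measures $r_n\,d\gamma$ and $s_n^*\,d\gamma$ coincide. By (B.2),
$$E_0r_n=E_0s_n^*,\qquad E_0r_nf_n=E_0s_n^*f_n\le1 .$$
The sum on the right of (A.2) vanishes for $s^*$, and hence for $r$. Thus $r_n=r_{n-1}$ on $\{G_n>0\}$, which gives $r_n\ge s_n^*$. Equal expectations now give $r=s^*$.

*Step 4: part (b) when $t=0$.* Here $K=\overline{K^*}$. Suppose that no $\ell_{jn}$ is constant on some facet $\Pi$ of $K$.

Each $\psi_{jn}$, as a map into $[0,\infty]$, has at most one discontinuity. So $f_n$ is continuous outside finitely many level hyperplanes of the $\ell_{jn}$. A line in the $n$th coordinate direction meets these in finitely many points. By backward induction and bounded convergence, $V_n$ is continuous everywhere and $G_n$ is continuous outside those hyperplanes.

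Remove all these hyperplanes from the relative interior of $\Pi$. What remains is a nonempty, relatively open set $\Pi_0$. At each $z\in\Pi_0$ some $G_n$ vanishes, because $z$ is not interior to $K$. Let $k(z)$ be the largest such $n$. Choose $z^0\in\Pi_0$ minimising $k(z)$, and put $k=k(z^0)$.

By continuity and minimality, $k(z)=k$ for all $z\in\Pi_0$ near $z^0$. At such points $V_k>0$, because either $k=T$ or $G_{k+1}$ is positive and continuous there. Since they lie in $\overline{K^*}$ and $G_k$ vanishes at them, we have $V_k=f_k>0$ there.

A linear space is not a finite union of proper subspaces. So there is an arbitrarily short vector parallel to $\Pi$ on which no $\ell_{jk}$ vanishes. Let $v\in\mathbb R^k$ be its first $k$ coordinates. On the segment $z^0_{1:k}+[-1,1]v$, the function $V_k=f_k$ is log-affine. For $k<T$ this holds because it is both log-concave and log-convex, and for $k=T$ it is trivial. Define the symmetric neighbourhood of zero
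$$N=\{e\in\mathbb R^k:|\ell_{jk}(e)|\le|\ell_{jk}(v)|\text{ for all }j<k\},$$
which contains $\pm v$. Vectors in $\mathbb R^k$ are padded with zeros when necessary. We prove two statements for $n\ge k$ and $x\in\mathbb R^n$.

> (B.5) If $f_n$ is finite and constant on $x+[-1,1]v$, it is constant on $x+N$.
>
> (B.6) If $V_n$ is positive and log-affine on $x+[-1,1]v$, it is constant on $x+N$.

For (B.5), only the terms with $j<k$ in (B.2) vary. For such a term, put $b=\ell_{jn}(x)$ and $\delta=\ell_{jk}(v)\ne0$. Then
$$\tfrac12\big\{\psi_{jn}((b+\delta)^2)+\psi_{jn}((b-\delta)^2)\big\}\ge\psi_{jn}(b^2+\delta^2)\ge\psi_{jn}(b^2).$$
Constancy of $f_n$ forces equality throughout. Convexity gives $\psi_{jn}(b^2)\le\frac{b^2}{b^2+\delta^2}\psi_{jn}(b^2+\delta^2)$, so all these values are zero. Hence $\psi_{jn}$ vanishes on $[0,(|b|+|\delta|)^2]$, and (B.5) follows.

Statement (B.6) is trivial for $n=T$. Assume it for some $n>k$, and let $V_{n-1}$ be positive and log-affine on $x+[-1,1]v$. By Lemma A.5, for almost every $y$ with $G_n(x,y)>0$, the concave function $\log G_n=\log V_n+\log h_n$ is affine on $(x,y)+[-1,1]v$. Both concave summands are then affine. Being concave and log-affine, $h_n$ is constant on this segment.

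By the induction hypothesis, $V_n$ is constant on $(x,y)+N$. Thus $f_n=V_n(1-h_n)$ is constant on the segment, and by (B.5) on $(x,y)+N$. So $G_n(x+e,y)=G_n(x,y)$ for $e\in N$ and these $y$. Integrating gives $V_{n-1}(x+e)\ge V_{n-1}(x)$ for all $e\in N$. Since $N$ is symmetric and $V_{n-1}$ is log-concave, equality holds. This proves (B.6).

Now apply (B.6) and then (B.5) with $n=k$ and $x=z^0_{1:k}$. Both $V_k$ and $f_k$ are constant, and equal, on $z^0_{1:k}+N$. So $G_k$ vanishes on a neighbourhood of $z^0$, contradicting $z^0\in\overline{K^*}$. This proves the Claim; for $T=1$ only the case $t=0$ occurs. ∎

**Proof of Proposition 2.** We use three facts from Lemmas B.1–B.4 of GRT. First, for some $\zeta<1/2$ and independent Wiener processes $W_{1,m}$ and $W_{2,m}$,
$$\max_{k\le T_m}k^{-\zeta}\Big|\sum_{t=m+1}^{m+k}\epsilon_t-\sigma W_{1,m}(k)\Big|+m^{-\zeta}\Big|\sum_{t=1}^m\epsilon_t-\sigma W_{2,m}(m)\Big|=O_P(1).$$
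Second, sums of $k$ consecutive terms $\mathbf x_t-\mathbf c_1$ from a given starting point are $O_P(k^{2/3})$, uniformly in $k$. Third, $\widehat\beta_m-\beta_0=O_P(m^{-1/2})$.

Let $\bar{\mathbf x}_m$ and $\bar\epsilon_m$ be training means. The intercept gives $\bar{\mathbf x}_m'(\widehat\beta_m-\beta_0)=\bar\epsilon_m$. With sums over $m<t\le m+k$,
$$Q(m,k)=\sum(\epsilon_t-\bar\epsilon_m)-\sum(\mathbf x_t-\bar{\mathbf x}_m)'(\widehat\beta_m-\beta_0)+\sum\mathbf x_t'(\beta_t-\beta_0).$$
Multiply by $m/\{\sigma(m+k)\}$. Note that $u_k\le m$, and that both $mk^r/(m+k)$ and $km^r/(m+k)$ are at most $u_k^r$ for $0\le r\le1$.

The Gaussian process $\frac m{m+k}\{W_{1,m}(k)-\frac kmW_{2,m}(m)\}$ has covariance $\min(u_j,u_k)$. The first sum therefore contributes $W_m(u_k)+O_P(u_k^\zeta)$, uniformly in $k$, for a Wiener process $W_m$. The second contributes $O_P(u_k^{2/3}m^{-1/2}+u_km^{-5/6})=O_P(u_k^{1/6})$.

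Put $\kappa=\min(1/6,1/2-\zeta,\nu/3)$. In cases (i) and (ii), the third sum contributes exactly $F_m(k)$. In case (iii), let $D$ be the number of post-break observations. The contribution differs from $F_m(k)$ by at most $\frac m{\sigma(m+k)}|\mathbf c_1'\Delta_m|MD^{2/3}$, where $M=O_P(1)$. Use $MD^{2/3}\le\delta D+M^3\delta^{-2}$ with $\delta=w_k^{-\kappa}/8$. The difference is then at most $w_k^{-\kappa}|F_m(k)|/8+O_P(w_k^{2\kappa})$.

Finally, with probability tending to one, $|\sigma/\widehat\sigma_m-1|\le w_k^{-2\kappa}/8$ for all $k$. Also $\sup_k|W_m(u_k)|/w_k^{1/2+\kappa}=O_P(1)$. Together these bounds give (5). ∎

**Proof of Theorem 4.** We reduce $\tau_m$ to a Gaussian rule on a coarse grid, apply Theorem 1, and transfer the result back.

*Step 1: blocks.* Fix an integer $p\ge4$ with $\alpha+1/p<1$, and an integer $J\ge\max(2p,16)$. Put $k_{J-1}=0$, and for $j\ge J$ let
$$k_j=\inf\{k:u_k\ge j^{2p}\},\qquad \mathcal B_j=\{k\le T_m:k_{j-1}<k\le k_j\}.$$
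As $u_k<m$, there is a last nonempty block $\mathcal B_M$. Write $v_j=u_{k_j}$ for $j<M$. All paths are zero at $k=0$.

The increments of $u_k$ are at most one. Hence $u_k\le j^{2p}+1$ on $\mathcal B_j$, and $v_j-v_{j-1}\ge j^{2p-1}$ for $J\le j<M$. Put
$$b_J=J^{p+1/4},\qquad b_j=j^{p-1/4}\quad(j>J),$$
so that $\sum_{i=J}^jb_i\le j^{p+1}$. Let $\Omega$ be the supremum of $|W(u_k)-W(v_{j-1})|/b_j$ over all $j$ and $k\in\mathcal B_j$. By the reflection principle,
$$P(\Omega>x)\le4q\sum_{j\ge J}\exp\{-x^2j^{1/2}/(6p)\}.$$
Choose $J$, depending only on $p$ and $q$, so large that $P(\Omega>1)\le1/p$ and $6q\sum_{j\ge J}j^{-3/2}\le1/p$.

For a drift $F$, let $X_j=F(k_j)+W(v_j)$ and
$$Z_j=(X_j-X_{j-1})/(v_j-v_{j-1})^{1/2},\qquad J\le j<M .$$
These vectors follow the Gaussian case of Assumption 1. Each $X_j$ is a linear function of $Z_{J:j}$ that does not depend on $F$.

*Step 2: a Gaussian rule.* For $J\le j\le M$, let $U_j$ be the set of values of $Z_{J:j-1}$ for which there is a path $y$ with $\tau_m(y)\in\mathcal B_J\cup\dots\cup\mathcal B_j$ and
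$$|y(k)-X_{i-1}|<15b_i\quad\text{whenever }k\le\tau_m(y)\text{ and }k\in\mathcal B_i .$$
Each $y$ contributes an open set. So $U_j$ is open, and countably many paths suffice to cover it. Put $\alpha_m^*=P_0(Z\in U_M)$.

We claim that $\limsup_m\alpha_m^*\le\alpha$. Take $F=0$ and define a random path $\widetilde Y_m$ as follows. If $Z\in U_M$, it follows the first of the countably many paths $y$ that witnesses this, up to time $\tau_m(y)$. At all other times, and when $Z\notin U_M$, it equals $X_{j-1}$ on $\mathcal B_j$. For $k\in\mathcal B_j$,
$$|\widetilde Y_m(k)-W(u_k)|\le(15+\Omega)b_j\le C(15+\Omega)w_k^{1/2-1/(8p)},$$
with $C$ depending only on $p$ and $J$. Thus $\widetilde Y_m$ is regular with zero drift. It triggers $\tau_m$ whenever $Z\in U_M$, and the claim follows.

Hence $\alpha_m^*\le\alpha+1/p<1$ for all $m\ge m(p)$, say. For these $m$ the set $U_J$, which involves no observation, is empty. The increasing events $\{Z\in U_j\}$ then define a rule for $Z_J,\dots,Z_{M-1}$. By Theorem 1, there are closed convex sets $K_j$ of values of $Z_{J:j-1}$, defining decreasing events, such that
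$$P_0(Z\in K_M)\ge1-\alpha_m^*,\qquad P(Z\in K_j)\le P(Z\notin U_j)\quad\text{for every drift}.\tag{B.7}$$
For $j=J$ there is no constraint.

*Step 3: the veto rule.* Define the boxes
$$E_j=\{z:|z_i|\le2i^{-3/2},\ J\le i<j\},\qquad H_j=\{z:|z_i|\le b_i(v_i-v_{i-1})^{-1/2},\ J\le i<j\}.$$
The set $K_j\cap H_j$ is compact and convex, so there is a polytope $\Pi_j$ with
$$(K_j\cap H_j)+E_j\subset\Pi_j\subset K_j+2E_j .$$
For an observed path $Y$, put $\widehat Z_j=\{Y(k_j)-Y(k_{j-1})\}/(v_j-v_{j-1})^{1/2}$. Let $\tau_m^*$ stop at the first $k$ such that, with $k\in\mathcal B_j$,
$$|Y(k)-Y(k_{j-1})|>2b_j\qquad\text{or}\qquad\widehat Z_{J:j-1}\notin\Pi_j .\tag{B.8}$$
This rule has finitely many linear votes at each time.

Adding the segment $[-\delta,\delta]$ in one coordinate to a convex set lengthens each section in that direction by at most $2\delta$. This raises its probability, under any normal law with identity covariance, by at most $\delta$. Doing so for each coordinate in turn gives, for every drift,
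$$P(Z\in K_j+3E_j)\le P(Z\in K_j)+1/p.\tag{B.9}$$

*Step 4: comparison.* Write $Y(k)=F(k)+W(u_k)+R(k)$. Let $\mathcal E$ be the event that $\Omega\le1$ and that (5) holds with $\kappa=2/p$ and $L=p$. For $k\in\mathcal B_j$, put $D_k=|F(k)-F(k_{j-1})|$. Let $n_F$ be the first $k$ with $D_k>8b_j$. This time is nonrandom and may be infinite.

On $\mathcal B_j$ we have $p\,w_k^{1/2-2/p}\le j^{p-3}$. If also $k\ge k_J$, then $w_k^{-2/p}/2\le j^{-4}$. Moreover $|F(k_j)|\le8j^{p+1}$ when $k_j<n_F$. Therefore, on $\mathcal E$,
$$|R(k_j)|\le j^{p-2}\quad(k_j<n_F),\qquad |R(k)|\le j^{p-2}+D_k/2\quad(k\in\mathcal B_j,\ k\le n_F).$$
These bounds have three consequences on $\mathcal E$, where $k\in\mathcal B_j$:
$$|\widehat Z_i-Z_i|\le2i^{-3/2}\qquad(k_i<n_F),\tag{B.10}$$
$$\big|\,|Y(k)-Y(k_{j-1})|-D_k\big|\le2b_j+D_k/2\qquad(k\le n_F),\tag{B.11}$$
$$|Y(k)-X_{j-1}|<15b_j\qquad(k<n_F).\tag{B.12}$$

Suppose first that $F=0$. On $\mathcal E$, the first condition in (B.8) never occurs, by (B.11), and $Z$ lies in every $H_j$. If also $Z\in K_M$, the second condition never occurs, by (B.10). Hence
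$$P(\tau_m^*<\infty)\le\alpha+1/p+P(\mathcal E^c).\tag{B.13}$$

Now let $F$ be arbitrary. If $n\ge n_F$, then (B.11) at $k=n_F$ shows that $\tau_m^*\le n$ on $\mathcal E$. If $n<n_F$ and $n\in\mathcal B_j$, two implications hold on $\mathcal E$. By (B.10), $\tau_m^*>n$ implies $Z\in K_j+3E_j$. By (B.12), $\tau_m\le n$ implies $Z\in U_j$. Using (B.7) and (B.9), we obtain in both cases
$$P(\tau_m^*>n)\le P(\tau_m>n)+1/p+2P(\mathcal E^c).\tag{B.14}$$

Finally, choose $p=p_m\to\infty$ so slowly that $m\ge m(p_m)$ for all large $m$. This choice depends only on the rules $\tau_m$. For any regular sequence and any $L$, eventually $2/p_m\le\kappa$ and $p_m\ge L$. Hence $P(\mathcal E^c)\to0$, and the theorem follows from (B.13) and (B.14). ∎
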